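\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{url}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{defin}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\fc}{\mathfrak c}
\newcommand{\fw}{\mathfrak w}
\newcommand{\fn}{\mathfrak n}

\title{Noise-induced collapse in a stochastic PDE model\\ of tumour growth with fast nutrient diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the lifespan of solutions of the stochastic parabolic-hyperbolic tumour model of Esmaili, Eslahchi and Torres. Its velocity law is derived from the constancy of the total cell density, which its noise does not preserve. We assume that the transition rates satisfy monotonicity and growth conditions, that the nutrient diffuses fast, that the drug is weak or absent, and that the noise in the cell equations is nondegenerate at one radius. For almost every Brownian path and every sufficiently small noise intensity $\eps>0$, we prove that a material shell is compressed to zero volume in finite time. The cell density then blows up, while the tumour radius stays between positive constants. The lifespan $T_\eps$ is of order $\log(1/\eps)$, although the solution without noise is global. If the removal rate $K_R$ of dead cells is below a threshold determined by the other rates, then $K_RT_\eps-\log(1/\eps)$ converges almost surely to minus the logarithm of the maximum of a Gaussian field. In particular, the global existence theorem stated for this model does not hold in general.
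\end{abstract}

\section{Introduction}

Many continuum models of cancer assume that the cells fill the tumour without voids or overcrowding. This constraint determines the velocity of the tissue, which expands where cells are born and contracts where dead cells are removed. A standard example, going back to Pettet et al.\ \cite{PPTM}, describes a spherical tumour made of proliferative, quiescent and dead cells. For a quasi-steady nutrient, Cui and Friedman \cite{CF} proved global existence and two-sided bounds on the radius. Global existence was extended to a parabolic nutrient equation by Cui and Wei \cite{CW}, and to a model with a drug by Zhao \cite{Zhao}. For the reduced model with two populations, stability of the stationary state was studied in \cite{CCF,Cui}.

Random fluctuations have been included in phase-field tumour models (for instance, see \cite{ORS,FS}). Esmaili, Eslahchi and Torres \cite{EET} added linear multiplicative noise to Zhao's model. They stated that the resulting system has a global solution almost surely, and studied its optimal control. Their model keeps the deterministic velocity law, but the noise changes the total density. We ask what becomes of the no-voids constraint, and how long the tumour survives its violation.

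The answer comes from following a material shell. Its mass minus its volume is a local martingale, since births and removals change both by the same amount. New cells in the rim push every interior shell towards the centre, where it starves. The noise acting on the shell then fades, and the excess of mass over volume freezes at a value of order $\eps$. If this value is positive, the volume reaches zero before the mass does.

Blow-up under noise is known for Schr\"odinger equations \cite{dBD}, for semilinear heat equations \cite{FBG,DLM}, and for a nonlocal reaction-diffusion model of tumours \cite{KSM}. In these works the deterministic equation already has solutions that blow up. Scheutzow \cite{Sch} constructed planar systems that explode only when noise is added. For a heat equation with weak additive noise, started in the basin of its stable equilibrium, the explosion time is exponentially large \cite{GSS}. Our lifespan instead resembles the exit time from an unstable equilibrium, which is $\log(1/\eps)$ divided by the expansion rate, with a correction involving the logarithm of a Gaussian variable (Kifer \cite{Kif}, Day \cite{Day}, Bakhtin \cite{Bak}). Those finite-dimensional results do not apply here. There is one unstable direction for each shell, and we start from large data without assuming that a stationary state exists.

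We know of no earlier blow-up or lifespan result for the model of \cite{EET}. Under Assumption~\ref{ass}, with fast nutrient diffusion and a weak drug, our main contributions are as follows:
\begin{itemize}
\item Proving that the live mass of every interior shell decays exponentially, at a rate independent of $K_R$ and of the initial data. The estimate holds without noise, and also with weak noise up to the blow-up time (Lemma~\ref{decay}).
\item Proving that, almost surely, the density blows up for all small $\eps>0$, at a time $T_\eps$ of order $\log(1/\eps)$ (Theorem~\ref{main}).
\item Proving, for $K_R$ below a threshold, the almost sure expansion
\[
K_RT_\eps=\log\frac1\eps-\log\max_{0\le y<1}\frac{\cG(y)}{\mu(y)}+o(1),
\]
where the Gaussian field $\cG$ and the function $\mu$ are given in terms of the deterministic solution (Theorem~\ref{law}).
\end{itemize}

\section{Preliminaries}

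We first collect three tools. Let $\mathfrak B$ be the unit ball of $\mathbb R^3$ and $Q_T=\mathfrak B\times(0,T)$. The first lemma is standard parabolic theory; see \cite[Chapters II and IV]{LSU} and \cite[Chapter VII]{Lie}.

\begin{lem}\label{par}
Let $D>0$. Let $\mathbf b$, $b_0$ and $F(x,\tau,z)$ be bounded and measurable, with $F$ uniformly Lipschitz in $z$.

\textup{(a)} If $z_0\in W^{5/3}_6(\mathfrak B)$ equals a constant $\bar z$ on $\partial\mathfrak B$, then the problem
\[
\partial_\tau z=D\Delta z+\mathbf b\cdot\nabla z+b_0z+F(x,\tau,z),\qquad z|_{\partial\mathfrak B}=\bar z,\qquad z(0)=z_0,
\]
has a unique solution in $W^{2,1}_6(Q_T)$. Its norm is bounded in terms of $D$, $T$, the norm of $z_0$ and the suprema of $|\mathbf b|$, $|b_0|$, $|F|$. This norm controls $\sup_\tau\|z(\tau)\|_{W^{5/3}_6}$ and a H\"older norm of $(z,\nabla z)$ on $\overline{Q_T}$.

\textup{(b)} If $z\in W^{2,1}_6(Q_T)$ is nonpositive on the parabolic boundary and $\partial_\tau z-D\Delta z-\mathbf b\cdot\nabla z\le0$ a.e.\ on $\{z>0\}$, then $z\le0$.
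\end{lem}

We write $[f]_{\alpha,I}$ for the $\alpha$-H\"older seminorm of $f$ on $I$.

\begin{lem}[Young \cite{You}]\label{young}
On an interval $I$ of length at most one,
$|\int_If\cdot dB|\le C(\sup_I|f|+[f]_{2/3,I})[B]_{2/5,I}$,
where $C$ is an absolute constant.
\end{lem}

\begin{defin}
\textup{A continuous path $B:[0,\infty)\to\mathbb R^d$ with $B(0)=0$ is \emph{regular} if $\sup_{k\in\mathbb N_0}(1+k)^{-1}[B]_{2/5,[k,k+1]}<\infty$.}
\end{defin}

From now on $B$ is a standard Brownian motion in $\mathbb R^d$. The seminorms above are identically distributed and integrable, so $B$ is regular almost surely by the Borel--Cantelli lemma.

\begin{lem}\label{gauss}
Let $\phi_k\in L^2((0,\infty);\mathbb R^d)$ be deterministic and uniformly bounded on each bounded interval, with $\|\phi_k\|_{L^2}\to\infty$. Then, almost surely, $\int_0^\infty\phi_k\cdot dB>0$ for some $k$.
\end{lem}

\begin{proof}
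The unit vectors $\phi_k/\|\phi_k\|_{L^2}$ tend weakly to zero. Hence their Wiener integrals $Z_k$ are standard Gaussian variables tending weakly to zero in $L^2(\mathbb P)$. Let $\mathcal A=\{Z_k\le0\text{ for all }k\}$. For every $s>0$,
\[
s\big(\mathbb P(\mathcal A)-\mathbb P(|Z_1|\le s)\big)\le E[|Z_k|1_{\mathcal A}]=-E[Z_k1_{\mathcal A}]\longrightarrow0 .
\]
Letting $s\to0$ gives $\mathbb P(\mathcal A)=0$.
\end{proof}

\section{Model}

In this section, we present the uncontrolled stochastic model of \cite[Section 3]{EET}, with all noise coefficients multiplied by $\eps\in[0,1]$ and the packing density $N$ normalized to one. The concentrations of nutrient and drug are $c$ and $w$. The densities of proliferative, quiescent and dead cells, called $p,q,a$ in \cite{EET}, form the vector $n=(n_1,n_2,n_3)^\top$. They depend on the scaled radius $\rho\in[0,1]$ and the scaled time $\tau$. The tumour radius is $\eta(\tau)$, and $\Delta$ is the radial Laplacian in $\mathbb R^3$. The equations are
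\begin{align}
dc&=\Big[\frac1\delta\Big(\Delta c-\eta^2\big(k_1(c)n_1+k_2(c)n_2\big)\Big)+u(1,\tau)\rho\,\partial_\rho c\Big]d\tau+\eps c\,h^1(\rho)\cdot dB,\label{m1}\\
dw&=\Big[D_2\Delta w-\eta^2\big(K_3(w)n_1+K_4(w)n_2\big)+u(1,\tau)\rho\,\partial_\rho w\Big]d\tau+\eps w\,h^2(\rho)\cdot dB,\\
dn_j&=\Big[-v\,\partial_\rho n_j+\eta^2\big((An)_j-Hn_j\big)\Big]d\tau+\eps n_j\,\sigma_j(\rho)\cdot dB,\qquad j=1,2,3,\label{m3}\\
d\eta&=\eta\,u(1,\tau)\,d\tau+\eps\eta\,\sigma_0\cdot dB,\qquad
u=\frac{\eta^2}{\rho^2}\int_0^\rho Hs^2\,ds,\qquad v=u-\rho\,u(1,\tau).\label{m4}
\end{align}
Here $H=\sum_j(An)_j=K_B(c)n_1-K_Rn_3$ and
\[
A=\begin{pmatrix}
K_B(c)-K_Q(c)-K_A(c)-G_1(w)&K_P(c)&0\\
K_Q(c)&-K_P(c)-K_D(c)-G_2(w)&0\\
K_A(c)+G_1(w)&K_D(c)+G_2(w)&-K_R
\end{pmatrix}.
\]
The mitosis rate is $K_B$, the transfer rates are $K_P$ and $K_Q$, the death rates are $K_A$ and $K_D$, and the killing rates of the drug are $G_1$ and $G_2$. We denote by $A_0(c)$ the upper left $2\times2$ block of $A$ with $G_1=G_2=0$.

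The boundary values are constants, $c(1,\tau)=\bar c>0$ and $w(1,\tau)=\bar w\ge0$. The initial data $c_0,w_0,n(\cdot,0)$ and $\eta_0>0$ are deterministic. In the notation of \cite{EET}, $D_1=1/\delta$ and $K_j=k_j/\delta$ for $j=1,2$. Thus $\delta>0$ compares the time scale of the nutrient with that of the cells, and $\delta=0$ corresponds to the quasi-steady nutrient of \cite{CF}.

\begin{assumption}\label{ass}
The following conditions hold.

\noindent\textbf{A.} The constant $K_R$ is positive. All rate functions are nonnegative, bounded and Lipschitz on $[0,\infty)$. The functions $k_1,k_2,K_3,K_4$ are nondecreasing and vanish at $0$. For some $k_0>0$, $k_1(c),k_2(c)\ge k_0c$ on $[0,\bar c]$.

\noindent\textbf{B.} On $[0,\bar c]$, the rates $K_B,K_P$ are nondecreasing, $K_Q$ is nonincreasing, $K_A',K_D'\le-\nu<0$ a.e., and $K_A\le K_B+K_D$. Moreover, $K_B(0)=0$, $K_P(c)>0$ for $0<c\le\bar c$, and $K_D(0)<K_A(0)+K_Q(0)$. The matrix $A_0(\bar c)$ has an eigenvalue $\lambda>0$.

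\noindent\textbf{C.} The radial functions $c_0,w_0\in C^2(\overline{\mathfrak B})$ take the boundary values, with $0\le c_0\le\bar c$ and $w_0\ge0$. The initial densities are nonnegative $C^1$ functions with sum one, and $n_1(1,0)+n_2(1,0)>0$.

\noindent\textbf{D.} We have $\sigma_0\in\mathbb R^d$. The functions $h^1,h^2,\sigma_1,\sigma_2,\sigma_3\in C^2([0,1];\mathbb R^d)$ have zero derivative at $0$, and $h^1(1)=h^2(1)=0$. For at least one $\rho_0\in[0,1]$, the convex hull of $\sigma_1(\rho_0),\sigma_2(\rho_0),\sigma_3(\rho_0)$ does not contain $0$.
\end{assumption}

\begin{remark}
\textup{Condition B says that nutrient benefits live cells, that in starvation the quiescent state lasts longer than the proliferative one, and that fully nourished tissue grows. The five transition rates in the numerical example of \cite{EET} satisfy it with $\bar c=12$. The last part of D holds, for instance, for a common nonzero noise $\sigma_1=\sigma_2=\sigma_3$, and for three independent noises that are active at a common radius.}
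\end{remark}

As in \cite{EET}, we remove the stochastic differentials by an exponential change of variables. Put
\begin{gather*}
\psi=\eps h^1\cdot B,\qquad \Gamma_0=\exp\big(\eps\sigma_0\cdot B-\tfrac12\eps^2|\sigma_0|^2\tau\big),\\
\fc=e^{-\psi}c,\qquad \fw=e^{-\eps h^2\cdot B}w,\qquad \fn_j=e^{-\eps\sigma_j\cdot B}n_j,\qquad R=\eta/\Gamma_0 .
\end{gather*}
By It\^o's formula, \eqref{m1}--\eqref{m4} is equivalent to $dR/d\tau=u(1,\tau)R$,
\begin{align}
\delta\big(\partial_\tau\fc-u(1,\tau)\rho\,\partial_\rho\fc\big)&=\Delta\fc+2\nabla\psi\cdot\nabla\fc+b\,\fc-\eta^2e^{-\psi}\big(k_1(c)n_1+k_2(c)n_2\big),\label{t1}\\
\partial_\tau\fn_j+v\,\partial_\rho\fn_j&=\eta^2e^{-\eps\sigma_j\cdot B}\big((An)_j-Hn_j\big)-\big(\eps v\,\sigma_j'\cdot B+\tfrac12\eps^2|\sigma_j|^2\big)\fn_j,\label{t2}
\end{align}
and an equation of the form \eqref{t1} for $\fw$. Here
$b=\Delta\psi+|\nabla\psi|^2+\delta u(1,\tau)\rho\,\partial_\rho\psi-\frac12\delta\eps^2|h^1|^2$.

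This system makes sense for each continuous path. On compact time intervals, a \emph{solution} is required to have $\fc,\fw\in W^{2,1}_6$, and $\fn$ continuous, uniformly Lipschitz in $\rho$, and satisfying \eqref{t2} along characteristics.

\begin{prop}\label{local}
Let Assumption~\ref{ass} hold. For each continuous path with $B(0)=0$ there is a unique maximal nonnegative solution, defined on an interval $[0,\tau_\eps)$, and it depends non-anticipatively on $B$. If $\tau_\eps<\infty$, then $R+\|n\|_{L^\infty}$ is unbounded on $[0,\tau_\eps)$. If the solution with $\eps=0$ exists on $[0,\tau']$, then $\tau_\eps>\tau'$ for small $\eps$, and the solutions converge to it uniformly on $[0,1]\times[0,\tau']$ as $\eps\to0$.
\end{prop}

\begin{proof}
See Appendix.
\end{proof}

The physical time and the \emph{lifespan} are
\[
t=\int_0^\tau\eta^2\,d\tau',\qquad T_\eps=\int_0^{\tau_\eps}\eta^2\,d\tau' .
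\]
We use the same letter for a function of $\tau$ and the corresponding function of $t$. A dot means $\partial_t$.

We label a shell by the fraction $y\in[0,1]$ of the initial volume that it encloses. Its position $\xi$ solves $\partial_\tau\xi=v(\xi,\tau)$, $\xi(y,0)=y^{1/3}$. Its radius (up to the factor $\Gamma_0$), volume and masses are
\[
r=R\xi,\qquad J=\eta_0^3\exp\int_0^tH(\xi,s)\,ds,\qquad m_j=J\,n_j(\xi,t).
\]
For $j=1,2,3$, put
\[
W_j=\int_0^\tau\sigma_j(\xi)\cdot dB,\qquad
\Gamma_j=\exp\Big(\eps W_j-\frac{\eps^2}2\int_0^\tau|\sigma_j(\xi)|^2d\tau'\Big),\qquad \tilde m_j=\frac{m_j}{\Gamma_j}.
\]
The integrand of $W_j$ is $C^1$ in $\tau$, so $W_j$ is defined pathwise by integration by parts.

From \eqref{m4}, $\partial_t(r^3)=3R^3\int_0^\xi H\rho^2d\rho$. Differentiating in $y$ shows that $\partial_y(r^3)=J$. Together with \eqref{t2}, this gives
\begin{equation}\label{lag}
r^3=\int_0^yJ\,dy',\qquad \dot J=\sum_j(Am)_j=K_Bm_1-K_Rm_3,\qquad \partial_t\tilde m_j=\Gamma_j^{-1}(Am)_j .
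\end{equation}
We define the live and total masses by
\[
\ell=(\tilde m_1,\tilde m_2)^\top,\quad L=\tilde m_1+\tilde m_2,\quad M=L+\tilde m_3,\quad \cL=\int_0^1L\,dy,\quad \cM=\int_0^1M\,dy .
\]
Then $\dot\ell=\tilde A\ell$, where $\tilde A_{jk}=A_{jk}\Gamma_k/\Gamma_j$ for $j,k\le2$. By \eqref{lag}, the excess of mass over volume is
\begin{equation}\label{X}
X:=M-J=\int_0^t\sum_j(\Gamma_j^{-1}-1)(Am)_j\,ds .
\end{equation}

\section{Finite-time collapse}

In this section, Assumption~\ref{ass} holds, $B$ is a fixed regular path, and
\begin{equation}\label{small}
0<\delta\le\delta_0,\qquad 0\le G_1,G_2\le\delta_0,
\end{equation}
where $\delta_0\le1$ will be chosen small. Since the density will blow up, no estimate may use its supremum. We work with masses instead.

Let $\Xi>\max\{\cM(0),1/\cL(0)\}$. Let $\zeta$ be the supremum of the times $t'<\min\{T_\eps,\eps^{-1/10}\}$ such that, on $[0,t']$ and for all labels,
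\begin{equation}\label{boot}
\cL\ge\frac1\Xi,\qquad \cM\le\Xi,\qquad \frac12\le\frac{R^3}{\cM}\le2,\qquad \frac12\le\Gamma_j\le2\quad(0\le j\le3).
\end{equation}
The case $\eps=0$ is included, with $\eps^{-1/10}=\infty$. We distinguish four kinds of positive constants:
\begin{itemize}
\item $C_*$ depends only on $\bar c$ and $k_1,k_2,K_A,K_B,K_D,K_P,K_Q$. We call such constants \emph{structural}.
\item $C_0$ may also depend on $K_R$ and the initial data.
\item $C$ may also depend on $\Xi$.
\item $C_B$ may depend on the path and on all parameters except $\eps$.
\end{itemize}
We choose $\Xi$ first, then $\delta_0$, and finally take $\eps$ small depending on everything else. Put $\kappa=\eps^{1/2}$.

\subsection{Estimates for the noise and the nutrient}

\begin{lem}\label{noise}
For small $\eps$ and $t<\zeta$, we have $|\Gamma_j^{\pm1}-1|\le C_B\eps(1+t)^2\le\kappa$ for $0\le j\le3$, and
\begin{equation}\label{Xb}
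|X(y,t)|\le C_B\eps\int_0^t(1+s)^2M(y,s)\,ds,\qquad \int_0^1|X|\,dy\le\kappa .
\end{equation}
Moreover, $|\tilde A|\le C_*$ and
\begin{equation}\label{ode}
\dot J\le C_*L,\qquad \partial_t\tilde m_3+K_R\tilde m_3\le C_*L,\qquad 0\le\dot M+K_RM\le C_0L .
\end{equation}
\end{lem}

\begin{proof}
By \eqref{lag} and \eqref{boot}, $1/C\le dt/d\tau\le C$, and $\xi^3=r^3/R^3$ is Lipschitz in $\tau$ with constant $C$. Since $\sigma_j'(0)=0$,
\[
|\sigma_j(\rho)-\sigma_j(\rho')|\le C_B|\rho^2-\rho'^2|\le C_B|\rho^3-\rho'^3|^{2/3}.
\]
Thus $\sigma_j(\xi)$ is $\frac23$-H\"older in $\tau$, uniformly in $y$. Summing Lemma~\ref{young} over unit intervals gives $|W_j|\le C_B(1+t)^2$, and the same bound holds for $|B|$. The estimate of $\Gamma_j$ follows because $t\le\eps^{-1/10}$. Now \eqref{X} gives the first part of \eqref{Xb}, and hence $\int|X|\,dy\le C_B\eps^{7/10}\le\kappa$.

The remaining bounds follow from \eqref{lag}. For the last one, the column sums of $A$ are $K_B,0,-K_R$, and its third column has only a diagonal entry. Therefore $|\dot M+K_RM-K_B\tilde m_1-K_RL|\le C_*\kappa L$, and $C_*\kappa\le K_R$ for small $\eps$.
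\end{proof}

A nutrient governed by a parabolic equation need not increase with the radius. The next lemma shows that it nearly does. Let $c^\flat(y,t)=\min\{c(\xi(y,t),t),\bar c\}$.

\begin{lem}\label{nut}
For small $\delta_0$ and $\eps$, there are functions $c^\sharp(y,t)\in[0,\bar c]$, nondecreasing in $y$, and $e(t)\ge\delta_0$, such that
\begin{equation}\label{e}
\int_s^te\le C\sqrt{\delta_0}\,(1+t-s),\qquad 0\le s\le t<\zeta,
\end{equation}
and the following hold for almost every $t<\zeta$ and all $y$:
\begin{gather}
|\tilde A-A_0(c^\flat)|\le C_*\delta_0,\qquad c^\flat\le c^\sharp+Ce,\qquad \int_y^1|c^\flat-c^\sharp|L\le Ce\int_y^1L,\label{n1}\\
\bar c-c^\sharp\le C_*(1+\cL/R^2)(R-r)\quad\text{if }R-r\le1,\label{n2}\\
\int_0^1c^\flat L\le C_*R^2+Ce .\label{n3}
\end{gather}
\end{lem}

\begin{proof}
See Appendix.
\end{proof}

Only finitely many error terms of the form $Ce$ occur below. By \eqref{e}, we may take $\delta_0$ so small that each of them satisfies
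\begin{equation}\label{conv}
\int_s^tCe\le\min\{1,\lambda/4,\gamma\}\,(1+t-s),
\end{equation}
where $\gamma$ is the structural constant defined in \eqref{gamma}.

\subsection{The proliferating rim}

Let $\langle f\rangle=\cL^{-1}\int_0^1fL\,dy$ be the average over live cells. We measure the spread of the nutrient among them by
\[
\cV(t)=\min_{z\in\mathbb R}\langle|c^\sharp-z|\rangle .
\]

\begin{lem}\label{rim}
There is a structural constant $\gamma_*>0$ such that, for small $\delta_0$ and $\eps$, and for $t<\zeta$,
\[
\cM\le C_0,\qquad \cL\ge1/C_0,\qquad \int_0^t\cV\ge\gamma_*t-C_0 .
\]
\end{lem}

\begin{proof}
\emph{Step 1: upper bounds.} Put $\gamma_0=K_A(0)$. By B, $0<\gamma_0\le K_D(0)$ and $K_B(0)=0$, so $(1,1)A_0(c)\ell\le(-\gamma_0+C_*c)L$. From \eqref{n1} and \eqref{n3},
\begin{equation}\label{Lup}
\dot\cL\le-\gamma_0\cL+C_*R^2+Ce .
\end{equation}
Let $\mathcal N=\cL+\vartheta\int_0^1\tilde m_3\,dy$, where $\vartheta>0$ is small and structural, and let $\gamma_1=\min\{\gamma_0/2,K_R\}$. By \eqref{ode} and $R^3\le2\cM$,
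\[
\dot{\mathcal N}\le-\gamma_1\mathcal N+C_*\mathcal N^{2/3}+Ce\le-\tfrac12\gamma_1\mathcal N+C_*\gamma_1^{-2}+Ce .
\]
With \eqref{conv}, this yields $\cM\le C_0\exp(-\gamma_1t/2)+C_*\gamma_1^{-3}\le C_0$.

We claim that, for some $t_0\le C_0$,
\begin{equation}\label{area}
\cL\le C_*R^2\quad\text{and}\quad \dot R\le C_*\qquad\text{for }t_0\le t<\zeta .
\end{equation}
If $K_R\ge\gamma_0/2$, then $\cM\le C_*$ after such a time, and $\cL/R^2\le2R\le C_*$. If $K_R<\gamma_0/2$, then \eqref{lag} and Lemma~\ref{noise} give $\partial_t(R^3)\ge-2K_RR^3$. Hence \eqref{Lup} implies
\[
\partial_t(\cL/R^2)\le-\tfrac13\gamma_0\,\cL/R^2+C_*+Ce .
\]
In both cases the first bound in \eqref{area} follows. The second follows from $3R^2\dot R\le C_*\cL$.

\emph{Step 2: growth of outer layers.} The row vector
\[
\alpha^*=\Big(1,\frac{K_P(\bar c)}{K_P(\bar c)+K_D(\bar c)+\lambda}\Big)
\]
is positive and satisfies $\alpha^*A_0(\bar c)=\lambda\alpha^*$. For $y<1$, put
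\[
Y(y,t)=\int_y^1\alpha^*\ell,\qquad V(y,t)=\int_y^1J=R^3-r^3 .
\]
Then $|\dot Y|\le C_*Y$ and $\dot V\le C_*Y$. By C, $V(y,0)\le C_0Y(y,0)$, and hence $V(y,t_0)\le C_0Y(y,t_0)$. By \eqref{n1}, there is a structural $\Lambda>0$ with
\begin{equation}\label{Y}
\partial_t\log Y\ge\lambda-\Lambda\,\frac{\int_y^1(\bar c-c^\sharp)L}{\int_y^1L}-Ce .
\end{equation}
Define the \emph{rim} at time $t$ as the set of labels with $V(y,t)\le\beta(1+R(t))^2$, where $0<\beta\le1/4$. Since $V\ge(R-r)R^2$ and $V\ge(R-r)^3$, we have $R-r\le(4\beta)^{1/3}$ in the rim. By \eqref{n2} and \eqref{area}, we can fix a structural $\beta$ such that
\begin{equation}\label{good}
\bar c-c^\sharp\le\frac\lambda{4\Lambda}\qquad\text{in the rim, for }t\ge t_0 .
\end{equation}

\emph{Step 3: the rim holds a fixed share of the live cells.} Fix $t\in[t_0,\zeta)$. Let $y<1$ be the smallest label that belongs to the rim at every time in $[t_0,t]$. By \eqref{conv}, \eqref{Y} and \eqref{good},
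\begin{equation}\label{back}
Y(y,s)\le C_*\exp(-\lambda(t-s)/2)\,Y(y,t),\qquad t_0\le s\le t .
\end{equation}
Since $Y(0,t_0)\ge1/C_0$ and $Y(0,t)\le C_0$, this excludes $y=0$ once $t-t_0\ge C_0$. When $y>0$, minimality and continuity give a time $s\in[t_0,t]$ with $V(y,s)=\beta(1+R(s))^2$. Integrating $\dot V\le C_*Y$ and using \eqref{back}, we obtain
\[
V(y,s)\le\big[C_0\exp(-\lambda(t-t_0)/2)+C_*\exp(-\lambda(t-s)/2)\big]Y(y,t).
\]
By \eqref{area}, $1+R(t)\le C_*(1+t-s)(1+R(s))$. Therefore
\[
(1+R(t))^2\le\big[C_0(1+t-t_0)^2\exp(-\lambda(t-t_0)/2)+C_*\big]Y(y,t).
\]
Thus there is $t_1\le C_0$ such that, for $t_1\le t<\zeta$, the live mass of the rim is at least $(1+R)^2/C_*$. By \eqref{area}, it is also at least $\pi_*\cL$, with $\pi_*>0$ structural. For $t\le t_1$ we have $\cL\ge\exp(-C_*t_1)\cL(0)$. Hence $\cL\ge1/C_0$ for all $t<\zeta$.

\emph{Step 4: the spread.} For every $z$, the triangle inequality gives $\langle|c^\sharp-\langle c^\sharp\rangle|\rangle\le2\langle|c^\sharp-z|\rangle$. So, by \eqref{good} and Step 3,
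\[
\cV\ge\big\langle(c^\sharp-\langle c^\sharp\rangle)^+\big\rangle\ge\pi_*\Big(\langle\bar c-c^\sharp\rangle-\frac\lambda{4\Lambda}\Big),\qquad t\ge t_1 .
\]
Integrating \eqref{Y} at $y=0$ and using $Y\le C_0$ gives $\Lambda\int_0^t\langle\bar c-c^\sharp\rangle\ge\frac34\lambda t-C_0$. The last assertion follows with $\gamma_*=\pi_*\lambda/(2\Lambda)$.
\end{proof}

The constant $C_0$ in Lemma~\ref{rim} does not depend on $\Xi$. We now fix $\Xi>C_0$. By Lemmas~\ref{noise} and \ref{rim}, for small $\eps$ all the inequalities in \eqref{boot} hold with a margin. Hence, by continuity,
\begin{equation}\label{zeta}
\zeta=\min\{T_\eps,\eps^{-1/10}\}.
\end{equation}
For $\eps=0$ we have $X=0$, so the total density is one. The radius is bounded above and below, and Proposition~\ref{local} shows that this solution is global in both $\tau$ and $t$. We mark it with a superscript $0$.

\subsection{Compression of interior shells}

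Better nourished shells outgrow the others, while the total mass stays bounded. To use this fact we weight the two types of live cells by a solution of an adjoint equation. This is the idea of reproductive value in population dynamics \cite{Fis,MMP}.

\begin{lem}\label{decay}
There is a structural constant $\gamma>0$ with the following property for small $\delta_0$ and $\eps\ge0$. For each $y'\in(0,1)$ there is $C(y')$, independent of $\eps$ and of the path, such that
\[
L(y,t)\le C(y')\exp(-2\gamma t),\qquad M(y,t)\le C(y')\exp(-\min\{K_R,\gamma\}t)
\]
for $0\le y\le y'$ and $t<\zeta$.
\end{lem}

\begin{proof}
Fix $t'<\zeta$ and put $z(t)=c^\sharp(y',t)$. Let the row vector $\alpha$ solve
\[
\dot\alpha=-\alpha A_0(z(t))\quad\text{on }[0,t'],\qquad \alpha(t')=(1,1).
\]
Its entries are positive, since the off-diagonal entries of $A_0$ are nonnegative. The ratio $\omega=\alpha_1/\alpha_2$ satisfies
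\[
-\dot\omega=(K_B+K_D-K_A)\,\omega-(\omega-1)(K_Q+K_P\,\omega),
\]
with the rates evaluated at $z(t)$. The right side is nonnegative at $\omega=1$. It is nonpositive at a large structural value $\omega=\omega_*$, because $K_B+K_D-K_A<K_Q$ near $z=0$ and $K_P$ is bounded below elsewhere. Thus $1\le\omega\le\omega_*$, and $Z=\alpha\ell$ satisfies
\begin{equation}\label{ZL}
\alpha_2L\le Z\le\omega_*\alpha_2L .
\end{equation}
Next,
\[
\alpha A_0\ell=\big[(K_B-K_A)\alpha_1-K_Q(\alpha_1-\alpha_2)\big]\ell_1+\big[K_P(\alpha_1-\alpha_2)-K_D\alpha_2\big]\ell_2 .
\]
Hence B implies that
\begin{equation}\label{mono}
\alpha\big(A_0(c')-A_0(c)\big)\ell\ge\nu(c'-c)Z,\qquad 0\le c\le c'\le\bar c .
\end{equation}
We have $\dot Z=\alpha(\tilde A-A_0(z))\ell$. By \eqref{n1}, \eqref{mono} and the monotonicity of $c^\sharp$,
\begin{align}
\dot Z&\le\big(-\nu(z-c^\sharp)+Ce\big)Z&&\text{for }y\le y',\label{in}\\
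\dot Z&\ge\big(\nu(c^\sharp-z)-C|c^\flat-c^\sharp|-Ce\big)Z&&\text{for }y\ge y'.\nonumber
\end{align}
Put $Z_-=\int_0^{y'}Z\,dy$ and $Z_+=\int_{y'}^1Z\,dy$. Integrating in $y$ and using \eqref{n1} and \eqref{ZL}, we find
\begin{equation}\label{Zpm}
\dot Z_-\le\Big(-\frac\nu{\omega_*}\langle(z-c^\sharp)^+\rangle+Ce\Big)Z_-,\qquad
\dot Z_+\ge\Big(\frac\nu{\omega_*}\langle(c^\sharp-z)^+\rangle-Ce\Big)Z_+ .
\end{equation}
The sum of these two averages is at least $\cV$. Define
\begin{equation}\label{gamma}
\gamma=\frac{\nu\gamma_*}{3\omega_*}.
\end{equation}
At time $0$, \eqref{ZL} and C give $\sup_yZ\le C(y')Z_+$. At time $t'$ we have $Z=L$ and $Z_+\le C_0$. Applying Lemma~\ref{rim} and \eqref{conv} to the ratio $Z_-/Z_+$, we obtain
\[
\int_0^{y'}L(y,t')\,dy\le C(y')\exp(-2\gamma t').
\]
Since $t'$ is arbitrary, $\int_0^\zeta\langle(z-c^\sharp)^+\rangle\,dt\le C(y')$. Therefore $\int_0^{t'}\langle(c^\sharp-z)^+\rangle\,dt\ge\gamma_*t'-C(y')$.

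For a single label $y\le y'$, \eqref{in} gives $\dot Z\le CeZ$. Applying the second inequality in \eqref{Zpm} to the ratio $Z(y,\cdot)/Z_+$ now proves the bound on $L(y,t')$. The bound on $M$ follows from \eqref{ode}.
\end{proof}

\subsection{Existence and order of the collapse time}

For $y<1$, define
\begin{equation}\label{G}
\phi_y(\tau)=\sum_{j=1}^3m_j^0(y,\tau)\,\sigma_j(\xi^0(y,\tau)),\qquad \cG(y)=\int_0^\infty\phi_y\cdot dB .
\end{equation}
By Lemma~\ref{decay}, $\phi_y$ decays exponentially, so $\cG$ is a centred Gaussian field. Integration by parts gives
\begin{equation}\label{G2}
\cG(y)=-\int_0^\infty\sum_jW_j^0(y,t)\,\partial_tm_j^0(y,t)\,dt .
\end{equation}
We use this version. By Lemma~\ref{decay} and the bound $|W_j^0|\le C_B(1+t)^2$, it is defined and continuous on $[0,1)$ for every regular path.

\begin{lem}\label{pos}
Almost surely, $\cG(y)>0$ for some $y<1$.
\end{lem}

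\begin{proof}
The densities $n_j^0$ are nonnegative and sum to one. By D, $|\sum_jn_j^0\sigma_j|$ is bounded below near $\rho_0$, uniformly in time. Hence
\[
\int_0^1|\phi_y(\tau)|\,dy=3(R^0)^3\int_0^1\Big|\sum_jn_j^0\sigma_j\Big|\rho^2\,d\rho
\]
is bounded below by a positive constant. Minkowski's integral inequality gives $\int_0^1\|\phi_y\|_{L^2}\,dy=\infty$. So there are labels $y_k<1$ with $\|\phi_{y_k}\|_{L^2}\to\infty$. The functions $\phi_y$ are uniformly bounded on bounded time intervals, and Lemma~\ref{gauss} applies.
\end{proof}

\begin{thm}[Collapse]\label{main}
Let Assumption~\ref{ass} hold. There are a structural constant $\gamma>0$ and a constant $\delta_0>0$, depending also on $K_R$ and the initial data, such that the following holds under \eqref{small}. For almost every path there are $\eps_0>0$ and $C_B<\infty$ such that, for all $0<\eps<\eps_0$, we have $\tau_\eps<\infty$,
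\begin{equation}\label{life}
\frac1{K_R}\log\frac1\eps-C_B\le T_\eps\le\frac1{\min\{K_R,\gamma\}}\log\frac1\eps+C_B,
\end{equation}
and
\[
\min_yJ\to0,\qquad \max_\rho\,(n_1+n_2+n_3)\to\infty\qquad\text{as }t\uparrow T_\eps .
\]
Throughout $[0,T_\eps)$, with a deterministic constant $C$,
\begin{equation}\label{macro}
1/C\le\eta\le C,\qquad \int_0^1|n_1+n_2+n_3-1|\,\rho^2\,d\rho\le C\sqrt\eps .
\end{equation}
\end{thm}

\begin{proof}
Fix a regular path for which the conclusion of Lemma~\ref{pos} holds, and let $\eps>0$ be small. By \eqref{lag} and \eqref{ode}, $J$ and $M$ have bounded time derivatives on the finite interval $[0,\zeta)$. So they extend continuously to $[0,1]\times[0,\zeta]$, with $J\ge0$. Put
\[
\mu^\eps(y,t)=e^{K_Rt}M(y,t),\qquad \Theta=\frac X{\eps\mu^\eps},\qquad\text{so that}\qquad J=M\big(1-\eps e^{K_Rt}\Theta\big).
\]
By \eqref{ode}, $\mu^\eps$ is nondecreasing in $t$, starting from $\eta_0^3$. By \eqref{Xb},
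\begin{equation}\label{Th}
|\Theta(y,t)|\le C_B\int_0^t(1+s)^2e^{-K_Rs}\,\frac{\mu^\eps(y,s)}{\mu^\eps(y,t)}\,ds\le C_B .
\end{equation}

Suppose first that $\zeta=T_\eps$. Then $\tau_\eps<\infty$ and $R$ is bounded, so the density is unbounded by Proposition~\ref{local}. The total density lies between $M/(2J)$ and $2M/J$. Hence $\min_yJ(y,T_\eps)=0$, the maximal density tends to infinity, and
\begin{equation}\label{key}
\eps\,e^{K_RT_\eps}\max_y\Theta(y,T_\eps)=1 .
\end{equation}
With \eqref{Th}, this gives the lower bound in \eqref{life}. In view of \eqref{zeta}, we conclude that $\zeta\to\infty$ as $\eps\to0$, whether or not $\zeta=T_\eps$.

By Proposition~\ref{local}, the solutions and the time changes converge on bounded intervals. So do $\xi$ and $\partial_\tau\xi=v(\xi,\tau)$, and hence $W_j$, by integration by parts. Consequently,
\[
(Am)_j\to\partial_tm_j^0,\qquad \eps^{-1}(\Gamma_j^{-1}-1)\to-W_j^0,
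\]
uniformly for $y\in[0,1]$ and bounded $t$. Put $\gamma'=\min\{K_R,\gamma\}$. For $y\le y'<1$, Lemmas~\ref{noise} and \ref{decay} bound the integrand in \eqref{X} by $\eps\,C_BC(y')(1+s)^2e^{-\gamma's}$. Dominated convergence and \eqref{G2} give
\begin{equation}\label{Xlim}
\eps^{-1}X(y,\zeta)\longrightarrow\cG(y)\qquad\text{locally uniformly on }[0,1).
\end{equation}
Choose $y\in(0,1)$ with $\cG(y)>0$. Since $J\ge0$, for small $\eps$ we have
\[
\tfrac12\eps\,\cG(y)\le X(y,\zeta)\le M(y,\zeta)\le C(y)e^{-\gamma'\zeta}.
\]
Thus $\zeta\le\log(1/\eps)/\gamma'+C_B<\eps^{-1/10}$. By \eqref{zeta}, $\zeta=T_\eps$, which proves \eqref{life} and the blow-up. Finally, \eqref{macro} follows from \eqref{boot} and $\int_0^1|\sum_jm_j-J|\,dy\le\kappa\cM+\kappa$.
\end{proof}

\begin{remark}
\textup{Theorem~\ref{main} implies $\mathbb P(\tau_\eps<\infty)\to1$ as $\eps\to0$. Its hypotheses allow smooth rates and data, and noise vanishing at $\rho=1$, such as $d=1$ and $\sigma_1=\sigma_2=\sigma_3=1-\rho^2$. Such data satisfy the hypotheses of \cite[Theorem 3.1]{EET}, which asserts that the densities are almost surely continuous on every interval $[0,T]$. That theorem therefore fails as stated. The linear estimates from which it is deduced do not bound the quadratic term $Hn_j$ in \eqref{m3}. In the deterministic model, that bound comes from the no-voids constraint.}
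\end{remark}

\section{Limit law of the lifespan}

In this section, we identify the constant term of the lifespan when dead cells are removed slowly. Since $\gamma$ does not depend on $K_R$, the range $0<K_R\le\gamma$ is nonempty for every admissible choice of the other rates.

\begin{thm}[Limit law]\label{law}
Let the hypotheses of Theorem~\ref{main} hold, and let $K_R\le\gamma$. Then
\[
\mu(y)=\lim_{t\to\infty}e^{K_Rt}J^0(y,t)
\]
is finite, positive and continuous on $[0,1)$. Almost surely, with $\cG$ given by \eqref{G}, the ratio $\cG/\mu$ attains a positive maximum on $[0,1)$, and
\[
\lim_{\eps\to0}\Big(K_RT_\eps-\log\frac1\eps\Big)=-\log\max_{0\le y<1}\frac{\cG(y)}{\mu(y)} .
\]
\end{thm}

\begin{proof}
We keep the notation of the previous proof. By \eqref{ode} and Lemma~\ref{decay},
\[
0\le\partial_t\mu^\eps(y,t)\le C(y')e^{(K_R-2\gamma)t}\le C(y')e^{-\gamma t},\qquad y\le y'<1,
\]
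for all small $\eps\ge0$. Since $M^0=J^0$, this proves the assertions on $\mu$. Together with convergence on bounded time intervals, it shows that $\mu^\eps(\cdot,T_\eps)\to\mu$ locally uniformly. By \eqref{Xlim},
\begin{equation}\label{Thlim}
\Theta(\cdot,T_\eps)\longrightarrow\cG/\mu\qquad\text{locally uniformly on }[0,1).
\end{equation}

It remains to control the labels near $y=1$. At $y=1$ the nutrient equals $\bar c$. For $\eps=0$ and small $\delta_0$, this gives $\partial_t(\alpha^*\ell)\ge(\lambda-\delta_0)\alpha^*\ell\ge0$ there. By C, it follows that $\mu^0(1,t)\to\infty$.

Let $\varsigma>0$. Choose $s_0$ with $\int_{s_0}^\infty(1+s)^2e^{-K_Rs}ds<\varsigma$, and then $s_1>s_0$ with $\mu^0(1,s_0)<\varsigma\mu^0(1,s_1)$. By continuity and uniform convergence, there is $y'<1$ such that
\[
\mu^\eps(y,s_0)\le\varsigma\mu^\eps(y,s_1)\qquad\text{for }y\ge y'\text{ and small }\eps .
\]
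We split the integral in \eqref{Th} at $s_0$ and use the monotonicity of $\mu^\eps$. Once $T_\eps\ge s_1$, this gives $|\Theta(y,T_\eps)|\le C_B\varsigma$ on $[y',1]$, with $C_B$ independent of $\varsigma$. By \eqref{Thlim}, also $|\cG/\mu|\le C_B\varsigma$ on $[y',1)$.

Thus $\cG/\mu\to0$ as $y\to1$, and by Lemma~\ref{pos} it attains a positive maximum. The same bounds and \eqref{Thlim} show that $\max_y\Theta(y,T_\eps)$ converges to this maximum. Taking logarithms in \eqref{key} completes the proof.
\end{proof}

\section{Conclusions}

In this paper, we have shown that the no-voids constraint of the three-population tumour model is unstable under the noise introduced in \cite{EET}. Under Assumption~\ref{ass}, with fast nutrient diffusion and a weak drug, noise of small intensity $\eps$ ends the solution after a time of order $\log(1/\eps)$. By \eqref{macro}, neither the radius nor the mean density error becomes large before the singularity. In this regime, a control problem built on the model must account for its random lifespan. Alternatively, one can replace $\sigma_j$ in \eqref{m3} by $\sigma_j-\sum_kn_k\sigma_k$. The three noise terms then sum to zero on the constraint, and the source of the excess disappears.

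Three questions remain open. We have not proved collapse with probability one at a fixed noise intensity. For $K_R>\gamma$, we have determined the order of the lifespan but not its leading constant. Finally, slow nutrient diffusion or a strong drug can destroy the ordering of the shells used in Lemma~\ref{decay}, and our results do not cover these cases.

\subsection*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

This appendix contains the two postponed proofs. The consumption rates are extended by zero to negative arguments.

\begin{proof}[Proof of Proposition~\ref{local}]
We follow the fixed point method of \cite{CW,Zhao}. Let $K$ exceed twice the suprema and Lipschitz constants of the initial data. Consider the nonnegative continuous quadruples $U=(\fc,\fw,\fn,R)$ on $[0,\tau']$ that are bounded by $K$ and $K$-Lipschitz in $\rho$. They form a complete metric space for the supremum norm.

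Given $U$, compute from it $\eta,A,H,u,v$, the zero-order coefficients, and the densities in the consumption terms. Note that $v$ vanishes at $\rho=0,1$ and that $|\partial_\rho v|\le2\eta^2\|H\|_{L^\infty}$. With these coefficients frozen, solve the two parabolic equations by Lemma~\ref{par}, the linear system \eqref{t2} by characteristics, and the linear equation for $R$.

The result $\bar U$ is nonnegative, by the maximum principle and the sign of the off-diagonal entries of $A$. For small $\tau'$ it lies in the same set. This follows from the H\"older bound in Lemma~\ref{par}, and from Gronwall's inequality for $\fn$ and its difference quotients. In the equations for the difference of two images, the differences of the drifts multiply bounded gradients. The maximum principle and characteristics therefore give
\begin{equation}\label{contr}
\|\bar U_1(\tau)-\bar U_2(\tau)\|_{L^\infty}\le C(K)\int_0^\tau\|U_1-U_2\|_{L^\infty}\,ds .
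\end{equation}
This proves local existence and uniqueness. The iteration uses only the past of $B$.

Suppose that $\tau_\eps<\infty$ and that $R$ and $n$ are bounded. Since the rates are bounded, so are the coefficients and consumption terms of both parabolic equations. Lemma~\ref{par} then bounds $\fc(\tau),\fw(\tau)$ in $W^{5/3}_6\subset C^1$ up to $\tau_\eps$. The right side of \eqref{t2} is now uniformly Lipschitz in $(\rho,\fn)$ on the relevant bounded set, and $\partial_\rho v$ is bounded. Gronwall's inequality bounds the Lipschitz constant of $\fn$. The construction can thus be restarted near $\tau_\eps$ with a uniform time step, contradicting maximality.

Finally, compare the solution with the one for $\eps=0$ on $[0,\tau']$. As long as their distance is at most one, the preceding bounds are uniform in $\eps$. Their difference then satisfies \eqref{contr} with an additional term of order $\eps$, so it is of order $\eps$. The continuation criterion completes the proof.
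\end{proof}

\begin{proof}[Proof of Lemma~\ref{nut}]
We regard all fields as functions of $(x,t)$ on the ball $|x|=R\rho<R(t)$. We write $r=|x|$ and take gradients in $x$. Put $\tilde n_j=\tilde m_j/J$, so that $3\tilde n_jr^2dr=\tilde m_j\,dy$. Equation \eqref{t1} becomes
\begin{equation}\label{P}
\cP\fc:=\delta\Gamma_0^2\,\partial_t\fc-\Delta\fc-2\nabla\psi\cdot\nabla\fc=R^{-2}b\,\fc-f,\qquad f=\Gamma_0^2e^{-\psi}\sum_{j=1}^2\Gamma_jk_j(c)\tilde n_j .
\end{equation}
Lemma~\ref{par} applies to $\cP$ after returning to the variables $(\rho,\tau)$. By \eqref{lag} and \eqref{boot}, $|\dot R/R|\le C$. Using D and $|B|\le C_B(1+t)^2$, we get, for small $\eps$,
\[
|\psi|+r^{-1}|\nabla\psi|+R^{-2}|b|\le\kappa,\qquad \tfrac12\le\Gamma_0^2\le2 .
\]
The maximum principle gives $0\le\fc\le\bar c\exp(2\kappa t/\delta)\le2\bar c$.

\emph{Step 1: removing the consumption near the centre.} Put $r_1=\delta_0^2$ and take $\kappa\le r_1^3/8$. By \eqref{Xb} and \eqref{lag},
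\begin{equation}\label{ball}
\int_0^yM\le2r^3\quad\text{and}\quad|\dot r|\le Cr\qquad\text{whenever }r=r(y,t)\ge r_1/2 .
\end{equation}
Let $\chi(r)\in[0,1]$ be smooth, equal to $0$ for $r\le r_1/2$ and to $1$ for $r\ge r_1$, with $|\chi'|\le4/r_1$. Let $\hat c$ solve
\[
\cP\hat c=-\hat f,\qquad \hat f=\chi\sum_{j=1}^2k_j(\hat c)\tilde n_j,
\]
with the same initial and boundary data as $\fc$. It is radial, and $0\le\hat c\le\bar c$. Put
\[
\theta=\eps^{1/4},\qquad U_\pm=\hat c\pm\theta(\bar c-\hat c+1+t),\qquad\text{so that}\qquad \cP U_\pm=-(1\mp\theta)\hat f\pm\delta\Gamma_0^2\theta .
\]
Note that $\kappa=\theta^2$. On $\{\fc>U_+\}$ we have $c=e^\psi\fc\ge\hat c$, and hence $f\ge(1-\theta)\hat f$. There $\cP(\fc-U_+)\le2\bar c\kappa-\delta\theta/2\le0$. So $\fc\le U_+$.

For the lower bound, let $\varphi$ be a smooth function equal to $r_1/r$ for $r\ge r_1$ and at least $1$ for $r\le r_1$. The set $\{\fc<U_--\bar c\varphi\}$ lies in $\{r>r_1\}$, where $\chi=1$, $\Delta\varphi=0$ and $|\cP\varphi|\le2\kappa$. On this set $c\le\hat c$, so $f\le(1+\theta)\hat f$ and
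\[
\cP(U_--\bar c\varphi-\fc)\le4\bar c\kappa-\delta\theta/2\le0 .
\]
Thus $\fc\ge U_--\bar c\varphi$. Since $\theta(1+t)\le2\eps^{3/20}$, we obtain, for small $\eps$,
\begin{equation}\label{cmp}
c\le\hat c+\delta_0\quad\text{everywhere},\qquad c\ge\hat c-(1+\bar c)\delta_0\quad\text{for }r\ge\delta_0 .
\end{equation}

\emph{Step 2: an energy estimate.} Put $g=\Delta\hat c-\hat f$ and $\Phi(r)=\int_0^r\hat fs^2ds$. Let $\|\cdot\|$ be the $L^2$ norm on the ball. By \eqref{ball} and the Cauchy--Schwarz inequality,
\begin{equation}\label{flux}
0\le\Phi(r)\le C_*\min\{r^3,\cL\},\qquad |\partial_r\hat c-\Phi/r^2|\le r^{-1/2}\|g\| .
\end{equation}
In particular, $\|\nabla\hat c\|+\sup_rr|\partial_r\hat c|\le C(1+\|g\|)$. With $F_j(c)=\int_0^ck_j$, define
\[
\mathcal E=\int\Big(\frac12|\nabla\hat c|^2+\chi\sum_{j=1}^2F_j(\hat c)\tilde n_j\Big)dx,\qquad\text{so that}\qquad 0\le\mathcal E\le C(1+\|g\|^2).
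\]
Let $\mathcal D=\partial_t+(\dot R/R)r\partial_r$ be the time derivative at fixed $\rho$. We differentiate the first term of $\mathcal E$ on the unit ball, where the boundary value is constant, and the second in the labels $y$. This gives
\[
\dot{\mathcal E}\le-\int g\,\mathcal D\hat c\,dx+\frac{\dot R}{2R}\|\nabla\hat c\|^2+\int\hat f\Big(\dot r-\frac{\dot R}Rr\Big)\partial_r\hat c\,dx+C .
\]
The last constant bounds the terms containing $\partial_t\tilde m_j$ and $\chi'\dot r$. It is independent of $r_1$, because $|\chi'\dot r|\le C$ by \eqref{ball}.

We substitute $\delta\Gamma_0^2\partial_t\hat c=g+2\nabla\psi\cdot\nabla\hat c$ and use \eqref{ball} and \eqref{flux}. For $\kappa\le\delta\le\delta_0$ and small $\delta_0$,
\[
\dot{\mathcal E}\le-\frac{\|g\|^2}{2\delta}+C\Big(1+\frac\kappa\delta\Big)(1+\|g\|^2)\le-\frac{\|g\|^2}{4\delta}+C .
\]
Since $\mathcal E\le C(1+\|g\|^2)$, the energy decreases whenever it exceeds a constant $C$. Thus $\mathcal E\le C$ and $\int_s^t\|g\|^2\le C\delta(1+t-s)$. Hence $e=\delta_0+\|g\|$ satisfies \eqref{e}.

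\emph{Step 3: the monotone profile.} Define
\[
c^\sharp(y,t)=\Big(\bar c-\int_{r(y,t)}^R\frac{\Phi(s)}{s^2}\,ds\Big)^+ .
\]
It is nondecreasing in $y$, and $|c^\sharp-\hat c|\le C\|g\|$ by \eqref{flux}. The first two inequalities in \eqref{n1} follow from \eqref{cmp}, \eqref{small} and Lemma~\ref{noise}.

Also $|c^\flat-c^\sharp|\le Ce$ where $r\ge\delta_0$. The remaining labels form an interval starting at $0$, whose live mass is at most $2\delta_0^3$ by \eqref{ball}. If $y$ belongs to this interval, then $\int_y^1L\ge1/\Xi-2\delta_0^3\ge1/(2\Xi)$. This proves the third inequality in \eqref{n1}.

For $\max\{R-1,0\}<s\le R$, \eqref{flux} gives $\Phi(s)/s^2\le C_*$ if $R\le2$, and $\Phi(s)/s^2\le C_*\cL/R^2$ if $R>2$. This proves \eqref{n2}.

Finally, $k_j(c)\ge k_0c$, \eqref{ball} and \eqref{cmp} give $\int_0^1c^\flat L\le C_*\Phi(R)+C\delta_0$. If $R\le2$, then $\Phi(R)\le C_*R^2$ by \eqref{flux}. If $R>2$, the monotonicity of $\Phi$, \eqref{flux} and $\hat c\ge0$ give
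\[
\frac{\Phi(R-1)}{R^2}\le\int_{R-1}^R\frac{\Phi(s)}{s^2}\,ds\le\bar c+C\|g\| .
\]
By \eqref{Xb}, $\Phi(R)-\Phi(R-1)\le C_*\big(R^3-(R-1)^3+\kappa\big)\le C_*R^2$. This proves \eqref{n3}.
\end{proof}

\end{document}
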